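# An Energy Sharing Mechanism Limiting Market Power Without Cost Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Congestion gives prosumers market power. Chen, Zhao, Low and Wierman obtained a unique, nearly optimal equilibrium of the networked energy sharing game by regulating prices. Their result uses every prosumer's true marginal cost, quadratic cost functions, and a tie-breaking convention. We remove all three requirements and keep one scalar bid per prosumer. On any DC network where self-sufficiency is strictly feasible, our mechanism uses only bids and network data. For convex costs with capacity limits its equilibrium dispatch is unique. The bids are also unique if one prosumer operates inside its limits at a point where its cost is differentiable. Participation is voluntary, no subsidy is needed, and the welfare loss can be made arbitrarily small, uniformly over all costs. On radial networks a second mechanism also balances the budget exactly at all bids, and best responses taken from the root outward converge from any start when the equilibrium is unique. This mechanism extends to lossy AC feeders with fixed voltage magnitudes and limited angles, for differentiable costs with positive marginal cost and no capacity limits.

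**Index Terms**—prosumers, energy sharing, generalized Nash equilibrium, budget balance, best response

## Nomenclature

| Symbol | Meaning |
|---|---|
| $I$, $D_i$ | Number of prosumers; required reduction of prosumer $i$ |
| $J_i$, $\mathcal P_i$, $v_i$ | Cost, capacity range, and value of purchased energy |
| $p_i$, $q_i$ | Production adjustment and purchase |
| $b_i$, $\lambda_i$, $t_i$ | Bid, marginal price, and payment |
| $f_l$, $-\tilde F_l$, $F_l$ | Flow on line $l$ and its limits |
| $\alpha$, $\Psi_l$ | Market sensitivity and congestion barrier |
| $u(i)$, $\mathcal C(i)$, $n_i$ | Parent, children, and degree of bus $i$ |

## I. Introduction

Prosumers who must reduce their purchases from the grid can save money by trading their adjustments. In the demand bidding markets of [2], [3], each prosumer submits one number, and the equilibrium approaches the social optimum as the market grows. Line limits complicate this picture, because a prosumer behind a congested line can move its own price however large the market is.

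Chen, Zhao, Low and Wierman [1] showed that the networked game may have no generalized Nash equilibrium (GNE), or a continuum of them. Their main result [1, Theorem 1] states that a price regulation yields a unique GNE, which solves a perturbed dispatch problem. However, the regulated price is computed from the prosumer's true marginal cost, so the platform must know or verify private information. The proof treats quadratic costs without capacity limits. It also assumes that an indifferent prosumer selects one particular bid. Convex costs, capacity limits and AC power flow are left open in [1, Section VI].

Later energy market models relax some of these restrictions. Reference [4] allows smooth convex costs, capacities and voltage limits, and proves uniqueness within the subclass of variational equilibria. Reference [5] treats AC power flow in a two-layer market whose prosumers take the network-level base prices as given.

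Mechanism design offers other tools. Scalar versions of the Vickrey–Clarke–Groves (VCG) mechanism have efficient equilibria but do not balance the budget [6], [7]. A VCG-type mechanism for power networks may also have undesirable equilibria [8]. The recent mechanism of [9] has a unique, exactly optimal equilibrium. It uses a price and a quantity per agent and resource, needs a known modulus of strong concavity, and guarantees feasibility and balance at equilibrium. For exact competitive outcomes, there are known obstacles both to minimal message spaces [10] and to contractive best responses with one-dimensional messages [11].

This paper makes three contributions.

1) **Unique Equilibrium Without Cost Information.** Theorem 1 gives a unique GNE with scalar bids, bid-only payments and no tie-breaking. It covers convex costs with capacity limits on any DC network, under strict feasibility (A1) and a mild differentiability condition (A2). Propositions 1 and 2 give voluntary participation, no subsidy, and an arbitrarily small loss.

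2) **Exact Balance and Convergent Best Responses.** On radial networks all payments pass between neighbors, so they sum to zero. Under A1 and A2, Theorem 2 shows that ordered best responses converge for every market sensitivity. The convergence result [1, Theorem 2] concerns a prescribed update and needs a cost-dependent lower bound on the sensitivity.

3) **AC Power Flow.** Theorem 3 carries the radial results to a nonconvex AC model with losses, fixed voltage magnitudes and angle limits, under a positive marginal cost condition (A3).

Several ingredients are classical. Logarithmic barriers come from interior-point methods, and smoothing a hard constraint to select one equilibrium goes back to Nash [12]. On the parent's side of a line, our transfer has the scalar VCG form of [6], [7]. Letting the other agents set one's price is due to Hurwicz and Walker [13], [14]. The convergence proofs use monotone iteration [15] and forward–backward splitting [16]. The main new step is to match the bid curve to the barrier, so that one transfer gives the correct incentive to both ends of a line.

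Section II states the problem. Section III presents the mechanisms and their equilibrium, and Section IV the bidding algorithms. Sections V and VI give the AC extension and a case study. Proofs are in the appendices.

## II. Networked Energy Sharing Problem

### A. Problem description

We use the model of [1] with more general costs. A connected network has $I\ge2$ buses with one prosumer each. Prosumer $i$ meets its requirement $D_i=p_i+q_i$ by producing $p_i\in\mathcal P_i$ at cost $J_i(p_i)$ and buying $q_i$. Under DC power flow, the set $\mathcal Q$ of feasible trades is given by

$$\sum_i q_i=0,\qquad -\tilde F_l\le f_l(q):=\sum_i\pi_{il}q_i\le F_l\quad\forall l,\tag{1}$$

where $\Pi=(\pi_{il})$ is the matrix of distribution factors. Let $\mathcal Q^\circ$ be the subset on which all the inequalities are strict. A *social optimum* $\tilde p=D-\tilde q$ minimizes $J(p)=\sum_iJ_i(p_i)$ subject to (1) and the capacity limits.

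**A1:** All $F_l,\tilde F_l$ are positive. Each $J_i:\mathbb R\to\mathbb R$ is convex, and $\mathcal P_i$ is a closed interval containing $D_i$.

Thus self-sufficiency, $q=0$, is strictly feasible. If instead some other known trade $q^\circ$ is strictly feasible and respects the capacities, one may replace $D$ by $D-q^\circ$ and measure flows and gains from that point.

Define $v_i(q_i)=J_i(D_i)-J_i(D_i-q_i)$ if $D_i-q_i\in\mathcal P_i$, and $v_i(q_i)=-\infty$ otherwise. This function is concave and $v_i(0)=0$. Its superdifferential is denoted by $\partial v_i$.

A mechanism maps bids $b\in\mathbb R^I$ to trades $q(b)$ and payments $t(b)$. It is *bid-only* if these maps do not depend on any $J_i$ or $\mathcal P_i$.

**Definition 1** (GNE). A profile $(\bar p,\bar b)$ is a GNE if each $(\bar p_i,\bar b_i)$ minimizes $J_i(p_i)+t_i(b_i,\bar b_{-i})$ subject to $p_i+q_i(b_i,\bar b_{-i})=D_i$ and $p_i\in\mathcal P_i$.

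Equivalently, each bid maximizes $v_i(q_i)-t_i$, with a finite value.

### B. An example illustrating the role of tie-breaking

In [1], $q(b)$ is the Euclidean projection of $b$ onto $\mathcal Q$, and the unregulated price is $(b_i-q_i)/a$ for a parameter $a>0$. The regulation imposes

$$J_i'(p_i)-\frac{q_i}{a(I-1)}\tag{2}$$

as a floor for buyers and a ceiling for sellers. The proof of [1, Lemma 4] shows that the bid which makes the unregulated price equal to (2) is a best response. It then assumes that this best response is the one chosen. Without that convention, even the dispatch need not be unique.

**Example 1.** Take the path 1–2–3–4 with limits $2,1,2$ in both directions. Let $a=1$, $D_i=0$ and $J_i(p)=p^2/3+d_ip$, with $d=(8,3,6,1)$. Then (2) equals $d_i-q_i$. Hence $b_i=d_i$ is always a best response, and $b=d$ is a GNE.

The trade $q^0=(2,-1,1,-2)$ congests all three lines, and $q(b)=q^0$ exactly when the entries of $b-q^0$ are nonincreasing. Since $d-q^0=(6,4,5,3)$, we have $q(d)\ne q^0$.

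Now take $b=(8,5,4,1)$, for which $b-q^0=(6,6,3,3)$. If prosumer 2 switches to $d_2$, the trade stays $q^0$ and its regulated price stays 4. If prosumer 3 switches to $d_3$, the trade stays $q^0$ and its regulated price stays 5. Prosumers 1 and 4 already bid $d_i$. So $b$ is a second GNE, with a different dispatch.

## III. Energy Sharing Mechanisms Without Cost Information

### A. Congestion barrier and price structure

Fix $\alpha>0$. In (3) and (6) below, $F$ means $F_l$ when the argument is nonnegative and $\tilde F_l$ otherwise. For $-\tilde F_l<f<F_l$, let

$$\Psi_l(f)=-\frac{F^2}{2\alpha}\ln\Big(1-\frac{f^2}{F^2}\Big),\qquad \Psi_l'(f)=\frac{f}{\alpha(1-f^2/F^2)}.\tag{3}$$

Then $\Psi_l\ge\Psi_l(0)=0$, $\Psi_l''\ge1/\alpha$, and $\Psi_l\to\infty$ at both limits. Our mechanisms implement the solution of

$$\max_{q\in\mathcal Q^\circ}\ \sum_iv_i(q_i)-\sum_l\Psi_l(f_l(q)).\tag{4}$$

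Call a pair $(q,\lambda)$ *consistent* if $q\in\mathcal Q^\circ$ and, for some $\kappa\in\mathbb R$,

$$\lambda_i=\kappa+\sum_l\pi_{il}\Psi_l'(f_l(q))\quad\forall i.\tag{5}$$

Like a locational marginal price, (5) is an energy price plus congestion prices.

**Lemma 1.** Under A1, problem (4) has a unique solution $\bar q$. The consistent pairs with $\lambda_i\in\partial v_i(q_i)$ for all $i$ form a set $\{\bar q\}\times\Lambda$, where $\Lambda$ is nonempty and its elements differ by multiples of $\mathbf 1$.

The proof is in Appendix A. The following condition fixes the common price level.

**A2:** For at least one $i$, the point $D_i-\bar q_i$ is interior to $\mathcal P_i$ and $J_i$ is differentiable there.

A2 always holds for the costs considered in [1].

### B. Mechanism R for radial networks

Root the tree at bus 1. Label the line from $u(i)$ to $i$ by $i$ and orient it toward $i$. Define

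$$\psi_l(x)=F\tanh\frac{\alpha x}{F},\qquad g_l(x):=\Psi_l'(\psi_l(x))=\frac{F}{2\alpha}\sinh\frac{2\alpha x}{F}.\tag{6}$$

Since $\psi_l'=\alpha(1-\psi_l^2/F^2)$, we have

$$g_l\psi_l'=\psi_l,\qquad 0<\psi_l'\le\alpha,\qquad g_l'\ge1.\tag{7}$$

Set $\lambda_1=b_1$. Moving outward from the root, compute for $i\ne1$

$$f_i=\psi_i(b_i-\lambda_{u(i)}),\qquad \lambda_i=\lambda_{u(i)}+\Psi_i'(f_i),\qquad T_i=\lambda_{u(i)}f_i+\Psi_i(f_i).\tag{8}$$

Prosumer $i$ receives the flow $f_i$ from its parent and pays the parent $T_i$. With $f_1=T_1=0$, this gives

$$q_i=f_i-\sum_{j\in\mathcal C(i)}f_j,\qquad t_i=T_i-\sum_{j\in\mathcal C(i)}T_j.\tag{9}$$

A bid thus selects a decreasing demand curve, as in [1], but the curve saturates at the line limits.

**Remark on market power.** Regard $f_i$ and $T_i$ as functions of $b_i$ and $\lambda_u$, where $u=u(i)$. By (7),

$$\frac{\partial T_i}{\partial b_i}=\lambda_i\frac{\partial f_i}{\partial b_i},\qquad 
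\frac{\partial T_i}{\partial\lambda_u}=f_i-(\lambda_u+g_i)\psi_i'=\lambda_u\frac{\partial f_i}{\partial\lambda_u}.\tag{10}$$

The term $f_i$ is the parent's usual gain from raising its price. The drop in the barrier payment cancels it exactly. Each end of the line therefore trades at the margin at its own nodal price.

### C. Mechanism M for meshed networks

On an arbitrary network, set

$$\lambda_i=\frac1{I-1}\sum_{j\ne i}b_j,\qquad q=\hat q(\lambda):=\arg\max_{z\in\mathcal Q^\circ}\Big\{\lambda^Tz-\sum_l\Psi_l(f_l(z))\Big\},\qquad t_i=\lambda_iq_i.\tag{11}$$

No prosumer can move its own price. The barrier ensures that each can still move its own quantity in both directions, which removes the indifference seen in Example 1.

### D. Existence and uniqueness of the GNE

Both mechanisms are bid-only, and both satisfy (1) at every bid profile. In the rest of this section, "the mechanism" means M on any network or R on a radial network, with any $\alpha>0$.

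**Theorem 1.** Under A1, the mechanism has a GNE. Every GNE has the dispatch $\bar p=D-\bar q$, where $\bar q$ solves (4), and prices $\bar\lambda\in\Lambda$. The bids of any two GNEs differ by a multiple of $\mathbf 1$. If A2 also holds, the GNE is unique.

The proof is in Appendix B.

### E. Incentive for prosumers and budget balance

**Proposition 1.** Under A1, every GNE satisfies $J_i(\bar p_i)+t_i(\bar b)\le J_i(D_i)$ for all $i$. At every bid profile, $\sum_it_i=0$ in R and $\sum_it_i\ge0$ in M.

### F. Distance from the social optimum

**Proposition 2.** Under A1, every GNE and every social optimum satisfy

$$0\le J(\bar p)-J(\tilde p)\le\frac1{2\alpha}\sum_lf_l(\tilde q)^2\le\frac1{2\alpha}\sum_l\max\{F_l,\tilde F_l\}^2.\tag{12}$$

Both propositions are proved in Appendix C. The last bound lets the platform meet any positive loss target using line limits alone. If $\alpha\ge a(I-1)\|\Pi\|_2^2$, the loss is at most $\|\tilde q\|^2/(2a(I-1))$, which gives the price-of-anarchy bound of [1, Proposition 4].

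**Remark on exact optimality.** The loss cannot be zero if feasibility at all bids, uniqueness, voluntary participation and no subsidy are to be kept. This follows from the standard monotonicity argument [17]. Take two buses, a line limit $F$, constant marginal costs, and any bid-only mechanism with these properties and no loss.

At costs $(1,2)$ the equilibrium trade is $F$ and the buyer pays at most $2F$. At costs $(3,4)$ the trade is $F$ and the buyer pays at least $3F$. No deviation can increase the trade, so both profiles remain equilibria at costs $(1,4)$. This contradicts uniqueness.

## IV. Bidding Algorithms to Reach the GNE

In R, a prosumer can compute its best response from its own data, its parent's price and its children's bids. That best response is unique (Lemma 2 in Appendix B).

> **Algorithm 1: Best-response bidding for R.** Start from any $b^0\in\mathbb R^I$. In each sweep, visit every prosumer once, with parents before their children. The visited prosumer replaces its bid by its best response to the current bids. Let $b^k$ be the profile after $k$ sweeps.

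**Theorem 2.** On a radial network, under A1 and A2, Algorithm 1 converges to the unique GNE for every $\alpha>0$. If in addition $\mathcal P_i=\mathbb R$ and $J_i'$ is $M_i$-Lipschitz for all $i$, then

$$\|b^k-\bar b\|_\infty\le\gamma^k\|b^0-\bar b\|_\infty,\qquad \gamma=\max_i\frac{\alpha n_iM_i}{1+\alpha n_iM_i}<1.\tag{13}$$

The proof is in Appendix D. For the quadratic costs $c_ip_i^2+d_ip_i$ of [1], one has $M_i=2c_i$. There is no conflict with [11], which concerns exact competitive outcomes.

Best responses need not converge in M. With two buses and $v_i(q)=-q^2/2$, each best response has slope $1+1/\alpha$ at the equilibrium. For M we therefore give a protocol that prosumers are assumed to follow, as is done in [1]. Let $K=2\alpha\max_in_i$. The platform announces $\lambda^k$ and $q^k=\hat q(\lambda^k)$, and each prosumer computes

$$z_i^k=\arg\max_z\Big\{v_i(z)-\lambda_i^kz-\frac{(z-q_i^k)^2}{2K}\Big\},\qquad\lambda_i^{k+1}=\lambda_i^k+\frac{z_i^k-q_i^k}{K}.\tag{14}$$

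**Proposition 3.** Under A1, for any $\lambda^0$ and $\alpha>0$, the bids $b_i^k=\sum_j\lambda_j^k-(I-1)\lambda_i^k$ converge to the bids of a GNE of M.

The proof is in Appendix E.

## V. Extension to AC Power Flow

We use the radial AC model with fixed voltage magnitudes of [18]. Consider the line from $u=u(i)$ to $i$, with admittance $G-\mathrm jB$, where $G,B>0$, and angle difference $\theta$. The active powers sent and received are, respectively,

$$GV_u^2+V_uV_i(B\sin\theta-G\cos\theta),\qquad -GV_i^2+V_uV_i(B\sin\theta+G\cos\theta).$$

Suppose $\theta$ is confined to a closed interval within $|\theta|<\arctan(B/G)$, with the self-sufficiency angle in its interior. Both powers then increase with $\theta$. The ratio of their derivatives, $(B-G\tan\theta)/(B+G\tan\theta)$, decreases.

Measure both powers from self-sufficiency. Sending $f_i\in[-\tilde F_i,F_i]$ then delivers $\rho_i(f_i)$, where $\rho_i$ is smooth and strictly concave, $\rho_i(0)=0$ and $\rho_i'>0$. The feasible trades form a nonconvex set. We change two formulas in (8)–(9):

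$$\lambda_i=\frac{\lambda_{u(i)}+\Psi_i'(f_i)}{\rho_i'(f_i)},\qquad q_i=\rho_i(f_i)-\sum_{j\in\mathcal C(i)}f_j\qquad(i\ne1).\tag{15}$$

**A3:** Each $J_i$ is convex and differentiable, $\mathcal P_i=\mathbb R$, and $J_i'(D_i-q_i)>0$ for every feasible trade $q$.

**Theorem 3.** In this AC model, the modified mechanism R is feasible and exactly budget balanced at all bids. Under A3, it has a unique GNE, at which no prosumer is worse off than under self-sufficiency. Bound (12) holds against the global AC optimum, with sending-end flows. Algorithm 1 converges to the GNE from every start.

The proof is in Appendix F.

## VI. Case Study

We revisit the two-prosumer case of [1, Section VII-A]. Here $J_1(p)=0.003p^2+0.42p$, $J_2(p)=0.006p^2+0.72p$, $D=(100,200)$ kW, and the line limit is 5 kW. With prosumer 1 as the root, the equilibrium trade of R solves

$$2.1-0.018f=\frac{f}{\alpha(1-f^2/25)}.$$

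**TABLE I.** Outcomes of the schemes. Costs include payments; costs and losses are in dollars.

| Scheme | Trade (kW) | Cost of 1 | Cost of 2 | Total | $J-J(\tilde p)$ |
|---|---|---|---|---|---|
| Self-sufficiency | 0 | 72.00 | 384.00 | 456.00 | 10.28 |
| [1], $a=10$ | 5 | 69.43 | 381.35 | 450.78 | 0 |
| R, $\alpha=10$ | 4.419 | 70.04 | 376.85 | 446.89 | 1.17 |
| R, $\alpha=1000$ | 4.994 | 71.85 | 373.89 | 445.74 | 0.01249 |

Bound (12) gives 1.25 and 0.0125, so it is nearly attained. In this instance the cost-based rule of [1] reaches the optimal dispatch, and its platform keeps 5.05 dollars. Mechanism R leaves a margin on the line, but it needs no cost information and leaves all the money with the prosumers.

## VII. Conclusion

Under A1 and A2, a unique and nearly optimal equilibrium of networked energy sharing can be obtained from scalar bids alone. On radial networks it is compatible with exact budget balance and with convergence of ordered best responses. Under A3, the same holds with AC losses at fixed voltage magnitudes. We have not obtained exact balance or convergent best responses on meshed networks. Those questions, and AC models with variable voltage magnitudes, remain open.

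## Appendix A: Proof of Lemma 1

If $\sum_iq_i=0$, flow conservation makes $q_i$ a signed sum of the flows on the $n_i$ lines at bus $i$. Each line has two ends, so the Cauchy–Schwarz inequality gives

$$\|q\|^2\le2\max_in_i\cdot\|f(q)\|^2.\tag{A.1}$$

Thus $\mathcal Q$ is compact and the objective of (4) is strictly concave on its domain. The objective is also upper semicontinuous, finite at $0$, and tends to $-\infty$ as any flow approaches a limit. Hence it has a unique maximizer $\bar q$.

Near any point of $\mathcal Q^\circ$, problem (4) maximizes a finite concave function under polyhedral constraints, namely balance and capacity. Its KKT conditions are therefore necessary and sufficient. They state that, for some $\kappa$, the right side of (5) belongs to $\partial v_i(q_i)$ for every $i$. Once $q=\bar q$ is fixed, only $\kappa$ can vary. ∎

## Appendix B: Proof of Theorem 1

*Part 1: Best responses in R.* Fix $i$ and $b_{-i}$, and write $u=u(i)$. Let $y$ collect $\lambda_u$ and the bids $b_j$, $j\in\mathcal C(i)$. None of these depends on $b_i$. By (6) and (8), $b_i\mapsto\lambda_i$ is an increasing bijection of $\mathbb R$, and

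$$b_i=\lambda_u+g_i^{-1}(\lambda_i-\lambda_u),\tag{B.1}$$

$$q_i=h_i(\lambda_i;y):=\psi_i\big(g_i^{-1}(\lambda_i-\lambda_u)\big)-\sum_{j\in\mathcal C(i)}\psi_j(b_j-\lambda_i).\tag{B.2}$$

For the root, $b_1=\lambda_1$ and all terms involving a parent are omitted.

**Lemma 2.** Under A1, prosumer $i$ has exactly one best response in R. It is the only bid at which $\lambda_i\in\partial v_i(q_i)$.

*Proof.* The map $h_i(\cdot;y)$ is a continuous increasing bijection from $\mathbb R$ onto a bounded open interval containing $0$. Its inverse $\ell$ tends to $-\infty$ and $+\infty$ at the two ends, whereas $v_i$ is Lipschitz on bounded subsets of its domain. So $v_i(z)-\int_0^z\ell$ attains its maximum inside the interval, and there $\ell(z)\in\partial v_i(z)$. Hence a bid with the stated property exists.

Let $b_i^*$ be any such bid, with price $\lambda^*$. For an arbitrary bid, write

$$t_i-\lambda^*q_i=(T_i-\lambda^*f_i)+\sum_{j\in\mathcal C(i)}(\lambda^*f_j-T_j).\tag{B.3}$$

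By (10), the first term has derivative $(\lambda_i-\lambda^*)\psi_i'$ with respect to $b_i$. The $j$th term of the sum has derivative $(\lambda_i-\lambda^*)\psi_j'$ with respect to $\lambda_i$. Each term is thus minimized exactly when $\lambda_i=\lambda^*$, and at least one term is present. So $b_i^*$ is the unique minimizer of (B.3).

The bid $b_i^*$ also maximizes $v_i(q_i)-\lambda^*q_i$, because $\lambda^*$ is a supergradient there. It is therefore the unique maximizer of $v_i(q_i)-t_i$. ∎

*Part 2: Best responses in M.* As in Appendix A, $\hat q(\lambda)$ is well defined, and $q=\hat q(\lambda)$ exactly when $(q,\lambda)$ is consistent. Hence $\hat q(\lambda)=\hat q(\lambda')$ if and only if $\lambda-\lambda'$ is a multiple of $\mathbf 1$. For two consistent pairs, (5), $\Psi_l''\ge1/\alpha$ and (A.1) give

$$(\lambda-\lambda')^T(q-q')\ge\frac{\|f(q)-f(q')\|^2}{\alpha}\ge\frac{\|q-q'\|^2}{K}.\tag{B.4}$$

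In particular, $\hat q$ is continuous.

Adding $(I-1)s$ to $b_i$ changes $\lambda$ to $\lambda+s\mathbf 1-se_i$. This leaves $\lambda_i$ fixed and changes the trade to $q'=\hat q(\lambda-se_i)$. If $s\ne0$, then $q'\ne q$ because $I\ge2$, and (B.4) gives $s(q_i-q_i')>0$.

Thus $q_i$ is continuous and strictly decreasing in $b_i$, and ranges over an open interval. A finite maximum of the concave function $v_i(q_i)-\lambda_iq_i$ on an open interval is a global maximum. So $b_i$ is a best response exactly when $\lambda_i\in\partial v_i(q_i)$.

*Part 3: Equilibria.* Each mechanism maps $\mathbb R^I$ bijectively onto the consistent pairs. For M, the inverse is $b_i=\sum_j\lambda_j-(I-1)\lambda_i$. On a tree, $f_i(q)$ is the total purchase of the subtree rooted at $i$, so (5) is equivalent to $\lambda_i-\lambda_{u(i)}=\Psi_i'(f_i)$ for all $i\ne1$. The inverse for R is therefore $b_1=\lambda_1$ and $b_i=\lambda_{u(i)}+\psi_i^{-1}(f_i(q))$. In both cases, adding a constant to all prices adds the same constant to all bids.

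By Parts 1 and 2 and Lemma 1, the GNEs correspond exactly to $\{\bar q\}\times\Lambda$. Under A2, one of the sets $\partial v_i(\bar q_i)$ is a singleton, and hence so is $\Lambda$. ∎

## Appendix C: Proofs of Propositions 1 and 2

*Proposition 1.* In R each transfer is paid once and received once, so $\sum_it_i=0$. In M, comparing with $z=0$ in (11) gives $\lambda^Tq\ge\sum_l\Psi_l(f_l(q))\ge0$.

In R, convexity gives $0\le\Psi_i(f_i)\le\Psi_i'(f_i)f_i$. Hence $T_i\le\lambda_if_i$, and $T_j\ge\lambda_if_j$ for $j\in\mathcal C(i)$. So $t_i\le\lambda_iq_i$, which in M holds with equality. At a GNE,

$$0=v_i(0)\le v_i(\bar q_i)-\bar\lambda_i\bar q_i\le v_i(\bar q_i)-t_i(\bar b).\qquad∎$$

*Proposition 2.* We claim that, for $f\in(-\tilde F_l,F_l)$ and $z\in[-\tilde F_l,F_l]$,

$$\Psi_l'(f)(z-f)\le\frac{z^2}{2\alpha}.\tag{C.1}$$

The left side is positive only if $f$ lies strictly between $0$ and $z$. In that case $|z|\le F$ in (3), so the left side is at most

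$$\frac{f(z-f)}{\alpha(1-f^2/z^2)}=\frac{z^2}{\alpha}\cdot\frac{f}{z+f}\le\frac{z^2}{2\alpha}.$$

By the supergradient inequality, (5) and balance,

$$J(\bar p)-J(\tilde p)\le\bar\lambda^T(\tilde q-\bar q)=\sum_l\Psi_l'(f_l(\bar q))\big(f_l(\tilde q)-f_l(\bar q)\big).$$

Applying (C.1) to each line proves the upper bounds in (12). The lower bound holds because $\bar p$ is feasible. ∎

## Appendix D: Proof of Theorem 2

Let $\gamma$ be as in (13) in the Lipschitz case, and $\gamma=1$ otherwise. Vector inequalities are componentwise.

*Step 1: One prosumer.* Suppose $y'\le y+c\mathbf 1$ with $c\ge0$. Let $(\lambda,q)$ and $(\lambda',q')$ be the price and purchase of prosumer $i$ at its best responses to $y$ and $y'$. We show that $\delta:=\lambda'-\lambda\le\gamma c$.

We may assume $\delta>0$. Lemma 2 and concavity then give $q'\le q$. The function $h_i$ decreases in $y$ and is unchanged by a common shift of all its arguments. Therefore

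$$h_i(\lambda'-c;y)\le q'\le q=h_i(\lambda;y).$$

By (7), the slope of $h_i(\cdot;y)$ lies in $(0,\alpha n_i]$. It follows that $\delta\le c$ and $q-q'\le\alpha n_i(c-\delta)$. In the Lipschitz case we also have $\delta\le M_i(q-q')$, which gives $\delta\le\gamma c$.

*Step 2: One sweep.* Let $S$ denote the sweep map. We claim that, for $c\ge0$,

$$b'\le b+c\mathbf 1\ \Longrightarrow\ Sb'\le Sb+\gamma c\mathbf 1.\tag{D.1}$$

When prosumer $i$ moves, $y$ consists of its parent's new price and its children's old bids. By Step 1 and induction from the root, each new price in the sweep from $b'$ exceeds its counterpart by at most $\gamma c$. Since $g_i'\ge1$, the bid (B.1) is nondecreasing in both $\lambda_u$ and $\lambda_i$. It also commutes with a common shift of the two. This proves (D.1).

*Step 3: Convergence.* By (D.1), $S$ is order preserving and $\gamma$-Lipschitz in the maximum norm. Its fixed points are the GNE bids, so $\bar b$ is the only one. This proves (13).

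In the general case, put $b^\pm=\bar b\pm\|b^0-\bar b\|_\infty\mathbf 1$. Then (D.1) gives

$$b^-\le Sb^-\le\bar b\le Sb^+\le b^+.$$

The sequences $S^kb^\pm$ are thus monotone and bounded. Their limits are fixed points, so both equal $\bar b$. Finally, $S^kb^-\le b^k\le S^kb^+$. ∎

## Appendix E: Proof of Proposition 3

Take any $\bar\lambda\in\Lambda$, and put $\Delta=\lambda^{k+1}-\lambda^k$ and $e=(q^k-\bar q)/K$. Then $z^k-\bar q=K(e+\Delta)$.

Optimality in (14) gives $\lambda_i^{k+1}\in\partial v_i(z_i^k)$, so concavity yields $(\lambda^{k+1}-\bar\lambda)^T(e+\Delta)\le0$. By (B.4), $(\lambda^k-\bar\lambda)^Te\ge\|e\|^2$. Hence

$$\begin{aligned}\|\lambda^{k+1}-\bar\lambda\|^2-\|\lambda^k-\bar\lambda\|^2&=2(\lambda^{k+1}-\bar\lambda)^T\Delta-\|\Delta\|^2\\&\le-2\|e\|^2-2\Delta^Te-\|\Delta\|^2\\&=-\big(\|q^k-\bar q\|^2+\|z^k-\bar q\|^2\big)/K^2.\end{aligned}$$

So $\lambda^k$ is bounded, and $q^k$ and $z^k$ tend to $\bar q$. Since $\hat q$ is continuous and each $\partial v_i$ has a closed graph, every cluster point of $\lambda^k$ lies in $\Lambda$. Choose $\bar\lambda$ to be such a point. The distance to it is nonincreasing, so $\lambda^k\to\bar\lambda$. Part 3 of Appendix B identifies the limiting bids as those of a GNE. ∎

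## Appendix F: Proof of Theorem 3

On a tree, the angle differences can be chosen independently. Feasibility and budget balance therefore hold by construction. By A3 and compactness, the values $v_i'(q_i)$ over all feasible trades lie in an interval $[\underline\mu,\bar\mu]\subset(0,\infty)$.

*Step 1: Best responses.* Let $i\ne1$, $u=u(i)$ and $\lambda>0$. The map $x\mapsto g_i(x)-\lambda\rho_i'(\psi_i(x))$ increases with slope at least one. So the equation

$$\lambda_u+g_i(x)=\lambda\rho_i'(\psi_i(x))$$

has a unique solution $X_i(\lambda_u,\lambda)$. This solution is continuous, increasing in $\lambda$ and decreasing in $\lambda_u$. The bid that produces the price $\lambda$ is $\lambda_u+X_i(\lambda_u,\lambda)$, and the slope bound makes it nondecreasing in both arguments. For an arbitrary bid, (15) shows that $\lambda_i-\lambda$ has the sign of $b_i-\lambda_u-X_i(\lambda_u,\lambda)$.

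Replace the first term of (B.2) by $\rho_i(\psi_i(X_i))$, leaving the root unchanged. For $\lambda>0$, the resulting $h_i(\lambda;y)$ is continuous, increasing in $\lambda$ and decreasing in $y$. Hence $\lambda=v_i'(h_i(\lambda;y))$ has exactly one positive solution $\lambda^*$. It lies in $[\underline\mu,\bar\mu]$ and is continuous and nondecreasing in $y$. Let $b_i^*$ be the bid that produces it.

The first term of (B.3) becomes $T_i-\lambda^*\rho_i(f_i)$. Its derivative in $b_i$ is $(\lambda_i-\lambda^*)\rho_i'\psi_i'$, which has the sign of $b_i-b_i^*$. The other terms are unchanged. As in Lemma 2, $b_i^*$ is the unique best response. Thus the GNEs are the profiles with $\lambda_i=v_i'(q_i)$ for all $i$.

*Step 2: Existence and uniqueness.* Let $W(f)=\sum_iv_i(q_i(f))$ on the box of sending-end flows. Each $q_i(f)$ is concave, and $v_i$ is concave and increasing on its range. So $W$ is concave. By (15), the flows of a GNE satisfy

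$$\frac{\partial W}{\partial f_i}=v_i'(q_i)\rho_i'(f_i)-v_{u(i)}'(q_{u(i)})=\Psi_i'(f_i)\quad\forall i\ne1.\tag{F.1}$$

The function $W-\sum_{i\ne1}\Psi_i$ is strictly concave and tends to $-\infty$ at the boundary of the box. So (F.1) has exactly one solution $\bar f$. It determines the prices $\bar\lambda_i=v_i'(q_i(\bar f))$ and the bids $\bar b_1=\bar\lambda_1$, $\bar b_i=\bar\lambda_{u(i)}+\psi_i^{-1}(\bar f_i)$. Conversely, induction from the root shows that these bids produce $\bar f$ and $\bar\lambda$, so they form a GNE.

*Step 3: Welfare and participation.* Let $\tilde f$ be a global maximizer of $W$. Concavity and (F.1) give

$$W(\tilde f)-W(\bar f)\le\sum_{i\ne1}\Psi_i'(\bar f_i)(\tilde f_i-\bar f_i),$$

and (C.1) yields (12). Since $\bar\lambda_i>0$ and $\rho_i$ is concave with $\rho_i(0)=0$,

$$T_i\le\bar\lambda_i\rho_i'(\bar f_i)\bar f_i\le\bar\lambda_i\rho_i(\bar f_i).$$

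Hence $t_i\le\bar\lambda_i\bar q_i$, and voluntary participation follows as in Appendix C.

*Step 4: Convergence.* By Step 1 and induction from the root, the sweep map $S$ is continuous and order preserving. All its prices lie in $[\underline\mu,\bar\mu]$, so its range lies in some box $[b^-,b^+]$. The sequences $S^kb^\pm$ are monotone and converge to the unique fixed point $\bar b$. For any start, $S^kb^-\le b^{k+1}\le S^kb^+$, so $b^k\to\bar b$. ∎
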